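\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\R{\mathbb{R}}
\newcommand\cM{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Aubin property and uniform quadratic growth of non-isolated minimizers:
a second-order rank condition with applications to parametric and bilevel optimization}
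\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lipschitzian stability of the local solution sets of parametric nonlinear programs
whose minimizers need not be isolated. The data are twice continuously differentiable, and the
constraints satisfy the relaxed constant positive linear dependence constraint qualification
(RCPLD) with linearly independent equality constraint gradients. Convexity, strict
complementarity, and uniqueness of multipliers are not required. We introduce a second-order
version of RCPLD. It implies that, relative to the locally feasible parameters, the local
solution mapping has the Aubin property and the objective function grows uniformly
quadratically. Here, all right-hand sides are included among the parameters. These two properties
together are equivalent to R-regularity of the local solution mapping with respect to the
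Karush--Kuhn--Tucker residual. For real analytic data, the new condition is also necessary for
them. It covers the strong second-order sufficient condition under constant rank, linear and
convex quadratic programs with perturbed right-hand side, and RCPLD for the optimal value
description of the solution mapping. For bilevel problems with a convex lower level satisfying
the condition, we obtain exact penalties and, under compactness assumptions, Lipschitz continuity
of the optimistic and pessimistic objective functions.
\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C30, 90C31

\section{Introduction}\label{sec:intro}

Existence results, optimality conditions, and algorithms in bilevel optimization often need the
lower level solution set to depend on the parameter in a Lipschitzian way. This question is well
understood for isolated solutions. However, the difficulties that are specific to bilevel
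optimization arise when solutions are not unique, and much less is known in that case.

We consider the parametric program
\begin{equation}\label{eq:P}\tag{P$(\omega)$}
 \min_y\{f(x,y)\,|\,y\in\Gamma(\omega)\},\quad
 \Gamma(\omega):=\left\{y\in\R^m\,\middle|\,
 \begin{aligned}h_i(x,y)&\le b_i&&i\in I\\ h_i(x,y)&=b_i&&i\in J\end{aligned}\right\},
\end{equation}
where $I:=\{1,\ldots,\ell\}$, $J:=\{\ell+1,\ldots,p\}$, and $\omega=(x,b)\in\R^n\times\R^p$.
The parameter $x$ may enter all functions. We do not add a free linear perturbation to the
objective function, since the Aubin property would then force uniqueness of solutions, see
\cite{DR96,KK13}. Characterizations for canonically perturbed problems, such as those in
\cite{DR96,GO26}, therefore address a different question.

Three kinds of sufficient conditions for Lipschitzian behavior are relevant here. First, the
strong second-order sufficient condition yields a single-valued Lipschitzian solution under the
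linear independence constraint qualification \cite{Ro80}, or under the Mangasarian--Fromovitz and
constant rank constraint qualifications \cite{Li95,RD95}. Second, solution sets of linear and
convex quadratic programs are Lipschitzian in $b$, see \cite{KT95,MS87,WW69}. Recent results for
regularized composite problems can be found in \cite{YYZ26}. Third, Mehlitz and Minchenko
\cite{MM20} add the optimal value constraint to the system and impose the \emph{relaxed constant
positive linear dependence constraint qualification} (RCPLD) of \cite{AHSS12a} on the result.
Their condition, RCPLD$_S$, admits curved solution sets. On the other hand, it fails for simple
strongly convex problems, see \cite[Examples~4.13 and~4.20]{MM20}. The general perturbation
theory of non-isolated minimizers \cite{BI95,BS00,Kl94,Sh88} mainly bounds the distance of
perturbed solutions to the nominal solution set. Such bounds allow the solution set to collapse
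under perturbations.

We show that, for $C^2$ data, these three conditions are instances of one condition. At a
stationary point, the gradients of $f$ and of certain active constraints are linearly dependent.
The rank of a reduced Hessian limits the dimension of the set on which this dependence can
persist. Our condition, called RCPLD$_2$, asks for positive semidefinite reduced Hessians and
requires this largest dimension to be attained for finitely many explicitly given index sets.
The case of full rank corresponds to the strong second-order sufficient condition, and RCPLD$_S$
leads to rank zero.

Our main result is Theorem~\ref{thm:main}. It assumes $C^2$ data and RCPLD for the constraints,
with linearly independent equality constraint gradients. It states that RCPLD$_2$ implies the
Aubin property of the local solution mapping and uniform quadratic growth, both relative to the
locally feasible parameters. Persistence of local solutions is part of the conclusion. The two
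properties together are equivalent to a uniform error bound in terms of the Karush--Kuhn--Tucker
(KKT) residual. If the data are real analytic, then they are also \emph{equivalent} to RCPLD$_2$.
This converse uses that $b$ varies freely, and it fails for $C^\infty$ data. We do not
characterize the Aubin property in the absence of quadratic growth. Without constraints and
parameters, RCPLD$_2$ is the Morse--Bott property, whose equivalence to quadratic growth and to
the error bound is known, see \cite{RB23}.

Section~\ref{sec:prelim} fixes the notation and collects two consequences of RCPLD.
In Section~\ref{sec:main}, we introduce RCPLD$_2$ and prove the main result.
Section~\ref{sec:appl} verifies the condition for several problem classes and turns to global
solution mappings and bilevel optimization. Section~\ref{sec:concl} contains concluding remarks.

\section{Notation and preliminaries}\label{sec:prelim}

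\subsection{Basic notation}

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\Pi_W$ is the orthogonal
projector onto a subspace $W$. The letter $C$ denotes positive constants whose values may change.
We set $h_0:=f$ and
\[
 L(x,y,\lambda):=f(x,y)+\sum_{i=1}^p\lambda_ih_i(x,y),\qquad
 \cM:=\{\lambda\in\R^p\,|\,\lambda_i\ge0\ \ \forall i\in I\}.
\]
An \emph{index set} is always a set $K$ with $J\subset K\subset I\cup J$, and
$h_K:=(h_i)_{i\in K}$. The \emph{support} of $\lambda\in\cM$ is the index set
$K_\lambda:=J\cup\{i\in I\,|\,\lambda_i>0\}$. For $y\in\Gamma(\omega)$, let
\[
 \sigma(\omega,y):=\min\bigl\{\norm{\nabla_yL(x,y,\lambda)}\,\bigm|\,
 \lambda\in\cM,\ h_i(x,y)=b_i\ \ \forall i\in K_\lambda\bigr\}.
\]
We call $y$ \emph{stationary} for $\omega$ if $\sigma(\omega,y)=0$. For an open set
$V\subset\R^m$, the local solution mapping and the local optimal value function are
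\[
 S_V(\omega):=\argmin_y\{f(x,y)\,|\,y\in\Gamma(\omega)\cap V\},\qquad
 \varphi_V(\omega):=\inf_y\{f(x,y)\,|\,y\in\Gamma(\omega)\cap V\}.
\]

We fix $\bar\omega:=(\bar x,0)$ and $\bar y\in\Gamma(\bar\omega)$, and we write
$a_i:=\nabla_yh_i(\bar x,\bar y)$ for $i=0,\ldots,p$. Inequalities which are inactive at this
reference point play no role in a local analysis. We delete them, so that
$h_i(\bar x,\bar y)=0$ for all $i\in I\cup J$. For an index set $K$, let $r_K$ be the rank of
$(a_i)_{i\in K}$ and
\[
 T_K:=\{d\in\R^m\,|\,a_i^\top d=0\ \ \forall i\in K\},\qquad
 \mathcal C_K:=\{d\in T_J\,|\,a_i^\top d\le0\ \ \forall i\in\{0\}\cup K\}.
\]

\subsection{Constraint qualifications and multipliers}

We call an index set $K$ \emph{positive-linearly dependent} if $\sum_i\lambda_ia_i=0$ holds for
some $\lambda\in\cM\setminus\{0\}$ with $K_\lambda\subset K$. The following assumption is in force
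until the end of Section~\ref{sec:main}.

\begin{assumption}\label{ass}
The functions $f,h_1,\ldots,h_p$ are $C^2$ near $(\bar x,\bar y)$, the point $\bar y$ is
stationary for $\bar\omega$, and $(a_i)_{i\in J}$ is linearly independent. Furthermore, RCPLD
holds at $(\bar x,\bar y)$, i.e., for each positive-linearly dependent index set $K$, the family
$(\nabla_yh_i(x,y))_{i\in K}$ is linearly dependent for all $(x,y)$ near $(\bar x,\bar y)$.
\end{assumption}

The original form of RCPLD also permits locally redundant equations, which we assume to have been
removed. Let $\Lambda:=\{\lambda\in\cM\,|\,\nabla_yL(\bar x,\bar y,\lambda)=0\}$ and
$H_\lambda:=\nabla^2_{yy}L(\bar x,\bar y,\lambda)$. The nonempty finite set $E$ of vertices of
$\Lambda$ consists of those $\lambda\in\Lambda$ for which $(a_i)_{i\in K_\lambda}$ is linearly
independent. For an index set $A$, we put $E(A):=\{\lambda\in E\,|\,K_\lambda\subset A\}$.
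A vector $\lambda\in\cM$ is called \emph{reduced} if its support is not positive-linearly
dependent. The next lemma records an argument from \cite{AHSS12a,MM20}.

\begin{lemma}\label{lem:reduced}
Let $(x,y)$ be sufficiently close to $(\bar x,\bar y)$.
\begin{enumerate}
\item[(a)] For each $\lambda\in\cM$, there is a reduced $\lambda'\in\cM$ with
 $K_{\lambda'}\subset K_\lambda$ and $\nabla_yL(x,y,\lambda')=\nabla_yL(x,y,\lambda)$.
\item[(b)] Each reduced $\lambda$ satisfies $\norm\lambda\le C(1+\norm{\nabla_yL(x,y,\lambda)})$.
\item[(c)] Let $(x^k,y^k)\to(\bar x,\bar y)$, let the vectors $\lambda^k$ be reduced with
 $K_{\lambda^k}\subset A$, and let $\nabla_yL(x^k,y^k,\lambda^k)\to0$. Then a subsequence of
 $\{\lambda^k\}$ converges to a point of $\conv E(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem for cones, applied modulo the span of the equality constraint
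gradients, we can choose $\lambda'$ such that $(\nabla_yh_i(x,y))_{i\in K_{\lambda'}}$ is linearly
independent. By RCPLD, $\lambda'$ is reduced. The reduced unit vectors form a compact set on which
$\sum_i\lambda_ia_i\ne0$, and this gives (b). In (c), we may assume that the supports equal a fixed
set $A'\subset A$ and, by (b), that $\{\lambda^k\}$ converges. The limit lies in
$\{\lambda\in\Lambda\,|\,K_\lambda\subset A'\}$. This face of $\Lambda$ is bounded by (b), so it
equals $\conv E(A')$.
\end{proof}

\subsection{Properties of set-valued mappings}

A set-valued mapping $\Upsilon$ has the \emph{Aubin property} at
$(\bar\omega,\bar y)$ w.r.t.\ a set $\Omega$ if $\bar y\in\Upsilon(\bar\omega)$ and there are
$\kappa>0$ and a neighborhood $U$ of $\bar y$ such that
\[
 \Upsilon(\omega)\cap U\subset\Upsilon(\omega')+\kappa\norm{\omega-\omega'}\mathbb B
 \qquad\text{for all $\omega,\omega'\in\Omega$ near $\bar\omega$.}
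\]
It is \emph{inner semicontinuous} there w.r.t.\ $\Omega$ if $\dist(\bar y,\Upsilon(\omega))\to0$ as
$\omega\to\bar\omega$ in $\Omega$. The mapping $\Gamma$ is \emph{R-regular} at
$(\bar\omega,\bar y)$ w.r.t.\ $\Omega$ if there is $\kappa>0$ such that
\[
 \dist(y,\Gamma(\omega))\le\kappa\max\Bigl\{0,\ \max_{i\in I}(h_i(x,y)-b_i),\
 \max_{i\in J}|h_i(x,y)-b_i|\Bigr\}
\]
for all $(\omega,y)$ near $(\bar\omega,\bar y)$ with $\omega\in\Omega$. We say that the constraints
are \emph{convex} if, for all $x$, the function $h_i(x,\cdot)$ is convex for $i\in I$ and affine
for $i\in J$. We need the following variant of \cite[Theorems~3.3 and~3.6]{MM20}.

\begin{lemma}\label{lem:Gamma}
There is an open ball $V_0$ around $\bar y$ such that $\Gamma$ is R-regular at
$(\bar\omega,\bar y)$ w.r.t.
\[
 \Omega:=\{\omega\,|\,\Gamma(\omega)\cap V_0\ne\varnothing\}.
\]
If the constraints are convex, then $\Gamma$ is R-regular there w.r.t.\
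$\dom\Gamma:=\{\omega\,|\,\Gamma(\omega)\neq\varnothing\}$.
\end{lemma}
\begin{proof}
Let $K$ be a minimal positive-linearly dependent index set, and pick $j\in K\cap I$. By
minimality, the linear dependence of $(a_i)_{i\in K}$ is unique up to scaling, and its coefficients
on $K\cap I$ are nonzero and have the same sign. Hence $(a_i)_{i\in K\setminus\{j\}}$ is linearly
independent. By RCPLD and the rank theorem, $h_j=g(x,h_{K\setminus\{j\}})$ holds near
$(\bar x,\bar y)$. Here, $g$ is a $C^1$ function on a box, and its partial derivatives w.r.t.\
$h_i$, $i\in(K\cap I)\setminus\{j\}$, are negative. Thus, for $x$ near $\bar x$ and a small ball
$V_0$, there are no $z,z'\in V_0$ with
\begin{equation}\label{eq:pareto}
 h_J(x,z')=h_J(x,z),\qquad h_i(x,z')<h_i(x,z)\quad\forall i\in K\cap I.
\end{equation}

Let $\omega\in\Omega$ be close to $\bar\omega$. On the manifold
$D:=\{z\in V_0\,|\,h_J(x,z)=b_J\}$, consider $r(z):=\max\{0,\max_{i\in I}(h_i(x,z)-b_i)\}$.
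Suppose that $r(z)>0$, and let $A$ consist of $J$ and the indices attaining the maximum.
Then $A$ is not positive-linearly dependent, since otherwise a point
$z'\in\Gamma(\omega)\cap V_0$ would satisfy \eqref{eq:pareto} for a minimal dependent
$K\subset A$. So there is $d\in T_J$ with $a_i^\top d<0$ for all $i\in A\cap I$. There are only
finitely many index sets. Hence, for $V_0$ small enough, there is a constant $\alpha>0$ such that
$r$ decreases at a rate of at least $2\alpha$ along some unit speed curve in $D$ starting at $z$.

Given $y$ near $\bar y$, the implicit function theorem yields $y'\in D$ with
$\norm{y'-y}\le C\norm{h_J(x,y)-b_J}$. We apply Ekeland's principle \cite{Ek74} with slope $\alpha$
to $r$ on the intersection of $D$ with a fixed closed ball around $\bar y$ contained in $V_0$.
The resulting point $z$ satisfies $\norm{z-y'}\le r(y')/\alpha$, so it lies in the interior of
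this ball. The previous paragraph forces $r(z)=0$, and R-regularity follows.

For convex constraints, any $\hat z\in\Gamma(\omega)$ can be used in this argument, since we may
take $z':=z+\tau(\hat z-z)$ with small $\tau>0$.
\end{proof}

From now on, $\Omega$ is this set of \emph{locally feasible parameters}. By R-regularity, shrinking
$V_0$ does not change $\Omega$ near $\bar\omega$. For convex constraints, $\Omega$ coincides with
$\dom\Gamma$ near $\bar\omega$. Under the Mangasarian--Fromovitz constraint qualification, it is a
neighborhood of $\bar\omega$.

For $(\omega,z)\in\gph\Gamma$ near $(\bar\omega,\bar y)$, R-regularity also shows that the tangent
cone to $\Gamma(\omega)$ at $z$ equals the linearization cone. By polarity, we obtain for
$\alpha\ge0$
\begin{equation}\label{eq:slope}
 z\text{ locally minimizes }f(x,\cdot)+\alpha\norm{\cdot-z}\text{ on }\Gamma(\omega)
 \quad\Longrightarrow\quad\sigma(\omega,z)\le\alpha.
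\end{equation}

\section{A characterization of Lipschitzian stability with quadratic growth}\label{sec:main}

\subsection{A second-order version of RCPLD}

Let $\lambda\in E$ be such that $H_\lambda$ is positive semidefinite on $T_{K_\lambda}$. Then
\[
 N_\lambda:=\{d\in T_{K_\lambda}\,|\,d^\top H_\lambda d=0\}
\]
is a subspace. We call an index set $K\supset K_\lambda$ \emph{$\lambda$-critical} if
$N_\lambda\cap\mathcal C_K\subset T_K$. By Stiemke's theorem of the alternative, this means that
\begin{equation}\label{eq:stiemke}
 \sum_{i\in K\setminus K_\lambda}\mu_ia_i\in N_\lambda^\perp
 \qquad\text{for some numbers }\mu_i>0.
\end{equation}
Thus, the additional gradients are positive-linearly dependent on the kernel of the reduced
Hessian. The set $K_\lambda$ itself is always $\lambda$-critical. For $K\supset K_\lambda$, the
family $(a_i)_{i\in\{0\}\cup K}$ has rank $r_K$, and we consider the closed set
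\[
 Z_K:=\bigl\{(x,y)\,\bigm|\,\rank(\nabla_yh_i(x,y))_{i\in\{0\}\cup K}\le r_K\bigr\}.
\]

\begin{definition}\label{def:RCPLD2}
We say that \emph{RCPLD$_2$} holds at $(\bar x,\bar y)$ if, for each $\lambda\in E$,
\begin{enumerate}
\item[(i)] $H_\lambda$ is positive semidefinite on $T_{K_\lambda}$, and
\item[(ii)] for each $\lambda$-critical index set $K$, the set $Z_K$ contains a $C^1$ submanifold
 of $\R^n\times\R^m$ through $(\bar x,\bar y)$ whose codimension is the rank of the quadratic form
 $H_\lambda$ on $T_K$.
\end{enumerate}
\end{definition}

The condition involves neither $b$ nor the solutions or optimal values of perturbed problems.
The following Lyapunov--Schmidt reduction shows that (ii) requires $Z_K$ to be as large as
possible. It also identifies the manifold.

\begin{lemma}\label{lem:chart}
Let $\lambda\in E$ satisfy (i), and let $K\supset K_\lambda$ be an index set. Put
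$N:=N_\lambda\cap T_K$ and $W:=T_K\cap N^\perp$. Choose $B$ with $K_\lambda\subset B\subset K$ such
that $(a_i)_{i\in B}$ is a basis of $T_K^\perp$. Let $P(x,y)$ be the orthogonal projector onto
$\{\nabla_yh_i(x,y)\,|\,i\in B\}^\perp$, and define
\[
 u:=h_B(x,y),\qquad w:=\Pi_WP(x,y)\nabla_yf(x,y)\in W,\qquad v:=\Pi_N(y-\bar y)\in N.
\]
Then the following assertions hold near $(\bar x,\bar y)$.
\begin{enumerate}
\item[(a)] The map $(x,y)\mapsto(x,u,w,v)$ is a $C^1$ diffeomorphism, and it is analytic if the
 data are. At $(\bar x,\bar y)$, we have $D_yw=\Pi_WH_\lambda$ and $\ker D_y(u,w)=N$.
\item[(b)] The set $Z_K$ is contained in the manifold $\Sigma:=\{w=0\}$. The requirement in (ii)
 holds for $\lambda$ and $K$ if and only if $Z_K=\Sigma$.
\item[(c)] If $Z_K=\Sigma$, then there are $C^1$ functions $g_i$, $i\in\{0\}\cup K$, such that
 \begin{equation}\label{eq:normal}
  h_i(x,y)=g_i(x,u),\qquad
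  \nabla_yh_i(x,y)=\sum_{j\in B}\partial_{u_j}g_i(x,u)\,\nabla_yh_j(x,y)
  \qquad\text{on }\Sigma.
 \end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $P\nabla_yf=P\nabla_yL(\cdot,\cdot,\lambda)$, $\nabla_yL(\bar x,\bar y,\lambda)=0$, and
$P(\bar x,\bar y)=\Pi_{T_K}$. This gives the formula for $D_yw$. The form $H_\lambda$ is positive
semidefinite on $T_K$ with kernel $N$, so its rank is $\dim W$ and $\ker D_y(u,w)=N$. Hence
$D_y(u,w,v)$ is injective. Since $|B|+\dim W+\dim N=m$, assertion (a) follows.

On $Z_K$, the gradients with indices in $\{0\}\cup K$ lie in the span of those with indices in $B$.
Thus $Z_K\subset\Sigma$. A submanifold of $\Sigma$ of full dimension is open in $\Sigma$, which
proves (b).

For (c), write $\nabla_yh_i=\sum_{j\in B}c_{ij}\nabla_yh_j$ on $\Sigma$. In the new coordinates,
this gives $\partial_vh_i=0$ and $\partial_{u_j}h_i=c_{ij}$ on $\{w=0\}$.
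\end{proof}

We denote the inverse of this chart by $y=Y(x,u,w,v)$. For $\lambda\in\R^p$, the KKT residual is
\[
 \varrho(\omega,y,\lambda):=\norm{\nabla_yL(x,y,\lambda)}
 +\sum_{i\in I}|\min\{\lambda_i,b_i-h_i(x,y)\}|+\sum_{i\in J}|h_i(x,y)-b_i|.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and consider the following statements.
\begin{enumerate}
\item[(A)] RCPLD$_2$ holds at $(\bar x,\bar y)$.
\item[(B)] There are an open neighborhood $V$ of $\bar y$ and $\kappa>0$ such that $S_V$ has the
 Aubin property at $(\bar\omega,\bar y)$ w.r.t.\ $\Omega$ and
 \begin{equation}\label{eq:QG}
  \dist(y,S_V(\omega))^2\le\kappa\,\bigl(f(x,y)-\varphi_V(\omega)\bigr)
 \end{equation}
 holds for all $(\omega,y)\in\gph\Gamma$ near $(\bar\omega,\bar y)$.
\item[(C)] There are an open neighborhood $V$ of $\bar y$ and $\kappa>0$ such that
 \begin{equation}\label{eq:KKT}
  \dist(y,S_V(\omega))\le\kappa\,\varrho(\omega,y,\lambda)
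 \end{equation}
 holds for all $(\omega,y)\in\Omega\times\R^m$ near $(\bar\omega,\bar y)$ and all
 $\lambda\in\R^p$.
\end{enumerate}
Then (B) and (C) are equivalent, with the same $V$. Statement (A) implies both of them for every
sufficiently small open ball $V$ around $\bar y$. If $f,h_1,\ldots,h_p$ are real analytic near
$(\bar x,\bar y)$, then all three statements are equivalent.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Sufficiency of \texorpdfstring{RCPLD$_2$}{RCPLD2}}\label{sec:suff}

In this subsection, we assume (A). We first split an arbitrary set of constraints into a critical
part and a remainder which can be made inactive by moving in the kernel of the Hessian. The
splitting does not depend on the multiplier.

\begin{lemma}\label{lem:split}
For each index set $A$ with $E(A)\ne\varnothing$, there are an index set $K=K(A)\subset A$ and a
subspace $N$ with the following properties.
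\begin{enumerate}
\item[(a)] For each $\lambda\in E(A)$, the set $K$ is $\lambda$-critical and
 $N=N_\lambda\cap T_K$.
\item[(b)] For $\lambda\in\conv E(A)$ and $d\in\mathcal C_K$, we have $d^\top H_\lambda d\ge0$,
 with equality if and only if $d\in N$. In particular, $H_\lambda$ is positive semidefinite on
 $T_K$ with kernel $N$.
\item[(c)] There is $d^\circ\in N$ with $a_i^\top d^\circ<0$ for all $i\in A\setminus K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K^*$ be the union of the supports of all $\lambda\in E(A)$. Multiplying
$a_0+\sum_i\lambda_ia_i=0$ by $d\in\mathcal C_{K^*}$ shows that $\mathcal C_{K^*}=T_{K^*}$. Hence
$K^*$ is $\lambda$-critical for every $\lambda\in E(A)$. By Lemma~\ref{lem:chart}, $Z_{K^*}$ is a
manifold near $(\bar x,\bar y)$, and
\[
 N_\lambda\cap T_{K^*}=\{d\in T_{K^*}\,|\,(0,d)\text{ is tangent to }Z_{K^*}
 \text{ at }(\bar x,\bar y)\}=:N^*.
\]
The right-hand side does not depend on $\lambda\in E(A)$.

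Let $K\supset K^*$ be the set of all $i\in A$ for which $a_i$ is orthogonal to the cone
$N^*\cap\mathcal C_A$, and put $N:=N^*\cap T_K$. For each $i\in A\setminus K$, this cone contains a
vector $d$ with $a_i^\top d<0$. The sum $d^\circ$ of these vectors satisfies (c).

Now let $\lambda\in E(A)$ and $d\in N_\lambda\cap\mathcal C_K$. Since
$\mathcal C_K\subset T_{K^*}$, we have $d\in N^*$. Hence $d+\tau d^\circ\in N^*\cap\mathcal C_A$
for large $\tau$, which gives $d\in T_K$. As $T_K\subset\mathcal C_K$, we have shown
$N_\lambda\cap\mathcal C_K=N_\lambda\cap T_K=N$. This proves (a). Since
$\mathcal C_K\subset T_{K_\lambda}$, it also proves (b) for $\lambda\in E(A)$. Assertion (b)
extends to convex combinations because $H_\lambda$ is affine in $\lambda$.
\end{proof}

For each such $A$, we fix a chart from Lemma~\ref{lem:chart} for $K(A)$ and some
$\lambda\in E(A)$. Next, we show that almost stationary points are close to $Z_{K(A)}$.

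\begin{lemma}\label{lem:near}
Let $(x^k,y^k)\to(\bar x,\bar y)$, and let $\lambda^k\in\cM$ satisfy $K_{\lambda^k}\subset A$ and
$\lambda^k\to\lambda\in\conv E(A)$. Put $K:=K(A)$ and
$\varepsilon_k:=\norm{\nabla_yL(x^k,y^k,\lambda^k)}$. Let $(x^k,u^k,w^k,v^k)$ be the coordinates of
$(x^k,y^k)$, and let $z^k:=Y(x^k,u^k,0,v^k)$. Then there is $C>0$ such that, for all large $k$,
\[
 t_k:=\norm{y^k-z^k}+\sum_{i\in A\setminus K}\lambda_i^k\le C\varepsilon_k.
\]
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, we have $t_k>0$, $\varepsilon_k/t_k\to0$, $(y^k-z^k)/t_k\to d$, and
$\lambda_i^k/t_k\to\mu_i\ge0$ for $i\in A\setminus K$, where $\norm d+\sum_i\mu_i=1$. The points
$y^k$ and $z^k$ have the same coordinates $u$ and $v$, so $d\in T_K\cap N^\perp$. Moreover,
\[
 \nabla_yL(x^k,y^k,\lambda^k)=\nabla_yL(x^k,z^k,\lambda^k)+H_\lambda(y^k-z^k)+o(t_k).
\]
By \eqref{eq:normal}, the projector $P(x^k,z^k)$ annihilates $\nabla_yh_i(x^k,z^k)$ for
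$i\in\{0\}\cup K$. We apply it, divide by $t_k$, and pass to the limit to obtain
\[
 H_\lambda d+\sum_{i\in A\setminus K}\mu_ia_i\in T_K^\perp.
\]
Multiplication by $d^\circ$ gives $\mu=0$ by Lemma~\ref{lem:split}(b),(c). Multiplication by $d$
then gives $d\in N$. Hence $d=0$, a contradiction.
\end{proof}

The main step is an inequality of Polyak--\L ojasiewicz type. It holds on a fixed neighborhood, no
matter how small the positive components of the multiplier are.

\begin{proposition}\label{prop:PL}
There is $\gamma>0$ such that
\[
 f(x,y)-f(x,\hat y)\le\gamma^2\norm{\nabla_yL(x,y,\lambda)}^2
\]
holds for all $x$ near $\bar x$, all $y,\hat y$ near $\bar y$, and all $\lambda\in\cM$ with
$h_J(x,\hat y)=h_J(x,y)$ and $h_i(x,\hat y)\le h_i(x,y)$ for $i\in K_\lambda\cap I$.
\end{proposition}
\begin{proof}
Suppose that there are $x^k\to\bar x$, $y^k,\hat y^k\to\bar y$, and $\lambda^k$ as in the statement
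with
\[
 f(x^k,y^k)-f(x^k,\hat y^k)>k\varepsilon_k^2,\qquad
 \varepsilon_k:=\norm{\nabla_yL(x^k,y^k,\lambda^k)}.
\]
Then $\varepsilon_k\to0$. By Lemma~\ref{lem:reduced}, we may assume that the vectors $\lambda^k$
have a common support $A$ and converge to some $\lambda\in\conv E(A)$. We use the notation of
Lemma~\ref{lem:near} and suppress the argument $x^k$. Let $\tilde\lambda^k$ arise from $\lambda^k$
by setting the components outside of $K$ to zero. Lemma~\ref{lem:near} gives
$\tilde\lambda^k\to\lambda$ and
\[
 y^k-z^k=O(\varepsilon_k),\qquad\nabla_yL(z^k,\tilde\lambda^k)=O(\varepsilon_k).
\]
For $i\in\{0\}\cup K$, the function $h_i-\sum_{j\in B}\partial_{u_j}g_i(u^k)h_j$ has vanishing
gradient at $z^k$, and $h_B(y^k)=h_B(z^k)$. Thus $h_i(y^k)-h_i(z^k)=O(\varepsilon_k^2)$.

We now move $z^k$ within $Z_K$ towards $\hat y^k$. Let
$\hat z^k:=Y(x^k,u^k,0,\Pi_N(\hat y^k-\bar y))$, so that $d^k:=\hat y^k-\hat z^k\in N^\perp$ and
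$d^k\to0$. By \eqref{eq:normal}, the functions $h_i$, $i\in\{0\}\cup K$, take the same values at
$z^k$ and $\hat z^k$. Also by \eqref{eq:normal}, the vector $\nabla_yL(\cdot,\tilde\lambda^k)$ has
the same coefficients w.r.t.\ the uniformly linearly independent family $(\nabla_yh_j)_{j\in B}$ at
both points. Hence $\nabla_yL(\hat z^k,\tilde\lambda^k)=O(\varepsilon_k)$,
$h_J(\hat y^k)=h_J(\hat z^k)$, and
\begin{equation}\label{eq:compare}
 f(\hat y^k)-f(\hat z^k)<(C-k)\varepsilon_k^2,\qquad
 h_i(\hat y^k)-h_i(\hat z^k)\le C\varepsilon_k^2\quad\forall i\in K\cap I.
\end{equation}
With a larger constant $C$, Taylor expansion yields
\begin{equation}\label{eq:taylor}
 (C-k)\varepsilon_k^2>L(\hat y^k,\tilde\lambda^k)-L(\hat z^k,\tilde\lambda^k)
 =O(\varepsilon_k\norm{d^k})+\tfrac12(d^k)^\top H_\lambda d^k+o(\norm{d^k}^2).
\end{equation}
This forces $d^k\ne0$ for large $k$ and $\varepsilon_k/\norm{d^k}\to0$. Let $d\in N^\perp$ be an
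accumulation point of $d^k/\norm{d^k}$. From \eqref{eq:compare}, we get $d\in\mathcal C_K$, and
\eqref{eq:taylor} gives $d^\top H_\lambda d\le0$. By Lemma~\ref{lem:split}(b), $d\in N$. This
contradicts $\norm d=1$.
\end{proof}

\begin{proof}[Proof of (A)$\Rightarrow$(B)]
Let $V\subset V_0$ be any open ball around $\bar y$ which is so small that
Proposition~\ref{prop:PL} and \eqref{eq:slope} apply on $\cl V$. All parameters below are close to
$\bar\omega$. For $y\in\Gamma(\omega)\cap V$, Proposition~\ref{prop:PL} gives
\begin{equation}\label{eq:PL}
 \psi_\omega(y):=\sqrt{f(x,y)-\varphi_V(\omega)}\le\gamma\,\sigma(\omega,y).
\end{equation}
Together with \eqref{eq:slope}, this shows that $S_V(\omega)$ is the set of stationary points in
$V$. In particular, $\bar y\in S_V(\bar\omega)$. Since reduced multipliers are bounded,
$\gph S_V$ is closed near $(\bar\omega,\bar y)$. By Proposition~\ref{prop:PL}, each
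$y\in S_V(\omega)$ even minimizes $f(x,\cdot)$ on $\Gamma(\omega)\cap\cl V$. By compactness of
$\cl V$, the function $\varphi_V$ is therefore lower semicontinuous at each $\omega$ with
$S_V(\omega)\ne\varnothing$.

\emph{Step 1: Quadratic growth and inner semicontinuity.}
Lower semicontinuity at $\bar\omega$ gives $\psi_\omega(y)\to0$ as
$(\omega,y)\to(\bar\omega,\bar y)$ in $\gph\Gamma$. We apply Ekeland's principle with slope
$1/(4\gamma)$ to $\psi_\omega$ on the intersection of $\Gamma(\omega)$ with a fixed closed ball
around $\bar y$ contained in $V$. This gives a point $z$ with
$\norm{z-y}\le4\gamma\psi_\omega(y)$ which locally minimizes
$\psi_\omega+\norm{\cdot-z}/(4\gamma)$ on $\Gamma(\omega)$. If $\psi_\omega(z)>0$, then squaring
and \eqref{eq:slope} yield $\sigma(\omega,z)\le\psi_\omega(z)/(2\gamma)$, contradicting
\eqref{eq:PL}. Thus $z\in S_V(\omega)$, and \eqref{eq:QG} holds with $\kappa=16\gamma^2$.

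Let $(\omega,y)\in\gph S_V$ be close to $(\bar\omega,\bar y)$, and let $\omega^l\to\omega$ in
$\Omega$. By Lemma~\ref{lem:Gamma}, there are $y^l\in\Gamma(\omega^l)$ with $y^l\to y$. Lower
semicontinuity of $\varphi_V$ at $\omega$ and \eqref{eq:QG} give $\dist(y,S_V(\omega^l))\to0$.

\emph{Step 2: Solutions lie on the rank manifolds.}
If $(\omega,y)\in\gph S_V$ is sufficiently close to $(\bar\omega,\bar y)$ and
$A:=\{i\in I\cup J\,|\,h_i(x,y)=b_i\}$ is its active set, then
\begin{equation}\label{eq:onZ}
 E(A)\ne\varnothing,\qquad(x,y)\in Z_{K(A)}.
\end{equation}
Indeed, given a sequence of counterexamples converging to $(\bar\omega,\bar y)$, we may fix $A$
and choose reduced multipliers. Lemma~\ref{lem:reduced}(c) and Lemma~\ref{lem:near} with
$\varepsilon_k=0$ then give a contradiction.

\emph{Step 3: A pointwise estimate with a uniform constant.}
We claim that there is $\kappa_0>0$ such that each $(\omega,y)\in\gph S_V$ near
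$(\bar\omega,\bar y)$ satisfies
\begin{equation}\label{eq:pointwise}
 \dist(y,S_V(\omega'))\le\kappa_0\norm{\omega'-\omega}
\end{equation}
for all $\omega'\in\Omega$ in a neighborhood of $\omega$ which may depend on $(\omega,y)$.

Otherwise, there are $(\omega^k,y^k)\to(\bar\omega,\bar y)$ in $\gph S_V$ and, for each $k$, a
sequence $\omega^{k,l}\to\omega^k$ in $\Omega$ which violates \eqref{eq:pointwise} with
$\kappa_0=k$. By Step~1, for large $l$ there is a point $y^{k,l}\in S_V(\omega^{k,l})$ nearest to
$y^k$, and $y^{k,l}\to y^k$. Passing to subsequences in $l$ and then in $k$, we may assume that all
pairs $(\omega^{k,l},y^{k,l})$ have the same active set $A$. Put $K:=K(A)$. Letting $l\to\infty$
and using \eqref{eq:onZ}, we find $(x^k,y^k)\in Z_K$ and $h_A(x^k,y^k)=b_A^k$.

For each $k$, choose $(\hat\omega^k,\hat y^k)$ among the pairs $(\omega^{k,l},y^{k,l})$ such that
$t_k:=\norm{y^k-\hat y^k}\to0$. Then $t_k>0$ and $\hat\omega^k-\omega^k=o(t_k)$. We may assume that
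$(y^k-\hat y^k)/t_k\to d$. The coordinate $w$ vanishes at $(x^k,y^k)$ and at
$(\hat x^k,\hat y^k)$, and the values of $h_A$ at these points differ by $o(t_k)$. Hence
$d\in T_A$, and Lemma~\ref{lem:chart}(a) gives $d\in N$.

Fix $\eta>0$ so small that $e:=d+\eta d^\circ$ satisfies $e^\top d>0$. Let
$(\hat x^k,\hat u^k,0,\hat v^k)$ be the coordinates of $(\hat x^k,\hat y^k)$, and consider the
curve
\[
 c_k(\tau):=Y(\hat x^k,\hat u^k,0,\hat v^k+\tau e).
\]
We have $c_k(0)=\hat y^k$ and $c_k'(0)\to e$. By \eqref{eq:normal}, the functions
$h_i(\hat x^k,\cdot)$, $i\in\{0\}\cup K$, are constant along $c_k$. For $i\in A\setminus K$, we
have $a_i^\top e<0$. Thus $c_k(\tau)\in S_V(\hat\omega^k)$ for large $k$ and small $\tau>0$. Since
$c_k'(0)^\top(y^k-\hat y^k)>0$ for large $k$, these points are closer to $y^k$ than $\hat y^k$ is.
This contradiction proves the claim.

\emph{Step 4: Continuation.}
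We pass from \eqref{eq:pointwise} to the Aubin property along a path, as is customary in the
polyhedral case, see \cite{Ro07,WW69}. Let $\omega,\omega'\in\Omega$ and $y\in S_V(\omega)$ be
close to the reference point, and put $\delta:=\norm{\omega'-\omega}$. Let $\pi(t)$, $t\in[0,1]$,
arise from $\omega+t(\omega'-\omega)$ by adding $C_0\delta\min\{t,1-t\}$ to all components $b_i$
with $i\in I$.

For a sufficiently large constant $C_0$, this path stays in $\Omega$. Indeed, for $t\le1/2$, a
correction of $y$ of size $O(t\delta)$ satisfies the equations for $\pi(t)$, and it changes the
other constraint values by $O(t\delta)$. For $t\ge1/2$, we argue in the same way with a point of
$\Gamma(\omega')$ near $\bar y$, which exists by Lemma~\ref{lem:Gamma}.

The path has Lipschitz constant $C\delta$. Let $t^*$ be the supremum of all $t\in[0,1]$ with
$\dist(y,S_V(\pi(t)))\le\kappa_0C\delta t$. By local closedness of $\gph S_V$, there is
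$y^*\in S_V(\pi(t^*))$ with $\norm{y^*-y}\le\kappa_0C\delta t^*$. If $t^*<1$, then
\eqref{eq:pointwise} at $(\pi(t^*),y^*)$ contradicts the definition of $t^*$. Hence $t^*=1$, which
is the Aubin property.
\end{proof}

\subsection{R-regularity with respect to the KKT residual}

Statement (B) concerns minimizers only, whereas (C) concerns all nearby stationary points. The
following lemma provides the link. The last part of its proof adapts the classical argument which
derives convexity of a function from differentiability of its conjugate.

\begin{lemma}\label{lem:psd}
If (B) holds, then $H_\lambda$ is positive semidefinite on $T_{K_\lambda}$ for each $\lambda\in E$.
\end{lemma}
\begin{proof}
We fix $x=\bar x$, suppress this argument, and assume $f(\bar y)=0$. Put $T:=T_{K_\lambda}$ and
$Q(d):=\frac12d^\top H_\lambda d$. For $c\in T$, define
\[
 D:=\{d\in T\,|\,a_i^\top d\le1\ \ \forall i\notin K_\lambda\},\qquad
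 M(c):=\argmin\{Q(d)\,|\,d\in c+D\}.
\]
Let $b(t,c)$ have the components $0$ for $i\in K_\lambda$ and $t(1+a_i^\top c)$ for
$i\notin K_\lambda$. Put $M_t(c):=(S_V(b(t,c))-\bar y)/t$ for $t>0$. We show that $M(c)$ is the
limit of $M_t(c)$ as $t\downarrow0$.

Let $d$ belong to the interior of $c+D$ relative to $T$. The implicit function theorem yields
$y_t=\bar y+td+O(t^2)$ with $h_{K_\lambda}(y_t)=0$. For small $t$, we have
\begin{equation}\label{eq:upper}
 y_t\in\Gamma(b(t,c)),\qquad f(y_t)=L(y_t,\lambda)=t^2Q(d)+o(t^2).
\end{equation}
In particular, these parameters belong to $\Omega$. By the Aubin property, there is a bounded
selection $d_t\in M_t(c)$. For every such selection,
\begin{equation}\label{eq:lower}
 \varphi_V(b(t,c))=t^2Q(d_t)+o(t^2)+\sum_{i\in I}\lambda_i|h_i(\bar y+td_t)|.
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower}, we see that the last sum is $O(t^2)$. Hence all
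accumulation points of $d_t$ lie in $c+D$. The same comparison shows that they lie in $M(c)$ and
that $\varphi_V(b(t,c))/t^2\to\min_{c+D}Q$. In particular, $M(c)\ne\varnothing$. Applying
\eqref{eq:QG} to $y_t$ now gives
\[
 \limsup_{t\downarrow0}\dist(d,M_t(c))^2\le\kappa\Bigl(Q(d)-\min_{c+D}Q\Bigr).
\]
By continuity, this extends to all $d\in c+D$. So each $d\in M(c)$ is the limit of a selection of
$M_t(c)$. The Aubin property therefore passes to the limit, and
$M(c)\subset M(c')+C\norm{c-c'}\mathbb B$ holds for all $c,c'\in T$.

Let $R\subset T$ be the range of the symmetric operator $\hat H:=\Pi_TH_\lambda|_T$. For $\xi\in R$,
put
\[
 \chi(\xi):=\min\{Q(d)+\xi^\top d\,|\,d\in D\}.
\]
If $c\in R$ solves $\hat Hc=\xi$, then the solution set of this problem is $M(c)-c$. Thus it is
nonempty and Lipschitzian in $\xi$. The function $\chi$ is finite and concave. Since $0$ is an
interior point of $D$ in $T$, we have $\chi(\xi)\to-\infty$ as $\norm\xi\to\infty$. Let $\xi^*$
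maximize $\chi$, and let $d^*$ be an associated solution. For $\zeta\in R$ and $\tau\downarrow0$,
choose solutions $d_\tau\to d^*$ associated with $\xi^*+\tau\zeta$. Then
\[
 \chi(\xi^*)\ge\chi(\xi^*+\tau\zeta)\ge\chi(\xi^*)+\tau\zeta^\top d_\tau.
\]
Hence $\zeta^\top d^*\le0$ for all $\zeta\in R$, i.e., $d^*\in T\cap R^\perp=\ker\hat H$. It follows
that $\chi(\xi^*)=0$. So $Q(d)\pm(\xi^*)^\top d\ge0$ holds for all small $d\in T$, and $Q\ge0$
on $T$.
\end{proof}

The remaining arguments for the equivalence of (B) and (C) follow the familiar passage between
growth conditions and error bounds, see e.g.\ \cite{DL18}.

\begin{proof}[Proof of (B)$\Leftrightarrow$(C)]
Assume (B). We first show that
\begin{equation}\label{eq:EB}
 \dist(y,S_V(\omega))\le C\sigma(\omega,y)\qquad
 \text{for all $(\omega,y)\in\gph\Gamma$ near $(\bar\omega,\bar y)$.}
\end{equation}
Otherwise, there are $(\omega^k,y^k)\to(\bar\omega,\bar y)$ in $\gph\Gamma$ with
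$t_k:=\dist(y^k,S_V(\omega^k))>0$ and $\sigma(\omega^k,y^k)=o(t_k)$. The Aubin property gives
$t_k\to0$. Let $z^k\in S_V(\omega^k)$ be nearest to $y^k$, and let $\lambda^k$ be a reduced vector
attaining $\sigma(\omega^k,y^k)$. We may assume $(z^k-y^k)/t_k\to d$ and
$\lambda^k\to\lambda\in\conv E$. By \eqref{eq:QG},
\begin{align*}
 \tfrac12t_k^2\,d^\top H_\lambda d+o(t_k^2)
 &=L(x^k,z^k,\lambda^k)-L(x^k,y^k,\lambda^k)\\
 &\le-t_k^2/\kappa-\sum_{i\in I}\lambda_i^k\,|h_i(x^k,z^k)-h_i(x^k,y^k)|.
\end{align*}
This yields $d^\top H_\lambda d<0$. It also shows that the last sum is $O(t_k^2)$, so
$d\in T_{K_\lambda}$. However, $\lambda$ is a convex combination of vertices with supports in
$K_\lambda$. This contradicts Lemma~\ref{lem:psd}, and \eqref{eq:EB} is proved.

Let $(\omega,y,\lambda)$ be as in (C), and write $h_i$ for $h_i(x,y)$. Define
\[
 (b_i',\lambda_i'):=\begin{cases}
 (h_i,\lambda_i)&i\in J,\\
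 (h_i,\max\{\lambda_i,0\})&i\in I,\ b_i-h_i\le\lambda_i,\\
 (\max\{b_i,h_i\},0)&i\in I,\ b_i-h_i>\lambda_i.
 \end{cases}
\]
Then $\omega':=(x,b')$ is close to $\bar\omega$, $y\in\Gamma(\omega')$, and
$\norm{b'-b}+\norm{\lambda'-\lambda}\le C\varrho(\omega,y,\lambda)$. Hence
$\sigma(\omega',y)\le C\varrho(\omega,y,\lambda)$. Now \eqref{eq:EB} at $\omega'$ and the Aubin
property give \eqref{eq:KKT}.

Conversely, assume (C). Then $\bar y\in S_V(\bar\omega)$, as this set is relatively closed in $V$.
Each $(\omega,y)\in\gph S_V$ near the reference point is stationary by \eqref{eq:slope}. A reduced
multiplier $\lambda$ for it satisfies $\varrho(\omega',y,\lambda)\le C\norm{\omega'-\omega}$, and
the Aubin property follows. Next, let $(\omega,y)\in\gph\Gamma$ be close to the reference point
with $t:=\dist(y,S_V(\omega))>0$. Then $t$ is small. Ekeland's principle on
$\Gamma(\omega)\cap(y+t\mathbb B)$ and \eqref{eq:slope} give $z\in\Gamma(\omega)$ with
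$\norm{z-y}\le t/2$ and $\sigma(\omega,z)\le2(f(x,y)-\varphi_V(\omega))/t$. By \eqref{eq:KKT}, we
have $t/2\le\kappa\sigma(\omega,z)$. This proves \eqref{eq:QG} with the constant $4\kappa$.
\end{proof}

\subsection{Necessity of \texorpdfstring{RCPLD$_2$}{RCPLD2} for analytic data}

In this subsection, we assume (B), so that \eqref{eq:EB} is available. Analyticity is needed only
in the very last step.

\begin{lemma}\label{lem:rank}
Let $(x,z)$ be sufficiently close to $(\bar x,\bar y)$, and let $\nabla_yL(x,z,\lambda)=0$ hold for
some $\lambda\in\cM$ with support $K$. Then $(\nabla_yh_i(x,z))_{i\in\{0\}\cup K}$ has rank $r_K$.
\end{lemma}
\begin{proof}
Put $b_K:=h_K(x,z)$, and choose $b_i$ slightly larger than $h_i(x,z)$ for $i\notin K$. By
\eqref{eq:EB}, $z\in S_V(x,b)$. Let $G:=D_yh_K(x,z)$ and $e\in\R^m$. For small $\tau>0$, let
$b^\tau$ arise from $b$ by replacing $b_K$ with $h_K(x,z+\tau e)$. Then
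$z+\tau e\in\Gamma(x,b^\tau)$. The Aubin property yields $z_\tau\in S_V(x,b^\tau)$ with
$\norm{z_\tau-z}\le C\tau\norm{Ge}+o(\tau)$, where $C$ does not depend on $(x,z)$ or $e$.

Let $e'$ be an accumulation point of $(z_\tau-z)/\tau$. Feasibility and optimality of $z_\tau$ give
$\nabla_yh_i(x,z)^\top(e'-e)\le0$ for $i\in\{0\}\cup K$, with equality for $i\in J$. The sum of
these numbers with weights $1$ and $\lambda_i$ is zero, so all of them vanish. Thus $Ge'=Ge$ and
$\norm{e'}\le C\norm{Ge}$. This means that all nonzero singular values of $G$ are at least $1/C$.
By continuity of singular values, $\rank G=r_K$. Finally, $\nabla_yf(x,z)$ lies in the row space of
$G$.
\end{proof}

Fix $\bar\lambda\in E$ and an index set $K\supset K_{\bar\lambda}$, and write
$H:=H_{\bar\lambda}$. By Lemma~\ref{lem:psd}, the objects $B$, $N$, and $\Sigma$ from
Lemma~\ref{lem:chart} are defined. On $\Sigma$, the residual can be halved by changing the
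multiplier alone.

\begin{lemma}\label{lem:halve}
There is $\beta>0$ with the following property. Let $(x,y)\in\Sigma$ and $\lambda\in\cM$ with
$K_\lambda=K$ be sufficiently close to $(\bar x,\bar y)$ and $\bar\lambda$, respectively. Suppose
that $\varepsilon:=\norm{\nabla_yL(x,y,\lambda)}$ satisfies $\beta\varepsilon<\lambda_i$ for all
$i\in K\cap I$. Then there is $\lambda^+\in\cM$ with support $K$ such that
\[
 \norm{\lambda^+-\lambda}\le\beta\varepsilon,\qquad
 \norm{\nabla_yL(x,y,\lambda^+)}\le\varepsilon/2.
\]
\end{lemma}
\begin{proof}
We may assume $\varepsilon>0$. Note that $\varepsilon\to0$ as
$(x,y,\lambda)\to(\bar x,\bar y,\bar\lambda)$. Let $\eta\in(0,1]$ be a number to be fixed at the
end. The constants $C_1,\ldots,C_4$ below do not depend on $\eta$.

Put $b_K^0:=h_K(x,y)$ and $b_i^0:=h_i(x,y)+\sqrt\varepsilon$ for $i\notin K$. Then
$\sigma((x,b^0),y)\le\varepsilon$. By \eqref{eq:EB} and the Aubin property, $S_V(x,b)$ meets
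$y+C_1\varepsilon\mathbb B$ whenever $(x,b)\in\Omega$ and $\norm{b-b^0}\le\varepsilon$. For
$\rho>0$, we minimize
\[
 \Theta(z,b):=f(x,z)+\lambda^\top b+\tfrac\rho2\norm{b-b^0}^2
\]
over the compact set of all $(z,b)$ with
\[
 z\in\Gamma(x,b),\quad\norm{z-y}\le(C_1+1)\varepsilon,\quad\norm{b-b^0}\le\eta\varepsilon,\quad
 b_i=b_i^0\ \ \forall i\notin K.
\]
Let $(z,b)$ be a minimizer. Replacing $z$ by a suitable point of $S_V(x,b)$, we may assume
$\norm{z-y}\le C_1\varepsilon$. Then
\begin{align*}
 L(x,y,\lambda)=\Theta(y,b^0)\ge\Theta(z,b)&\ge L(x,z,\lambda)+\tfrac\rho2\norm{b-b^0}^2\\
 &\ge L(x,y,\lambda)-C_2\varepsilon^2+\tfrac\rho2\norm{b-b^0}^2.
\end{align*}
With $\rho:=4C_2/\eta^2$, we obtain $\norm{b-b^0}<\eta\varepsilon$. So both norm constraints are
inactive. For small $\varepsilon$, the constraints $h_i(x,z)\le b_i$ with $i\notin K$ are inactive
as well. The remaining constraints have linearly independent gradients w.r.t.\ $(z,b_K)$. The KKT
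conditions of this auxiliary problem give
\[
 \nabla_yL(x,z,\lambda')=0,\qquad\lambda':=\lambda+\rho(b-b^0).
\]
If $\beta\ge\rho\eta$, then $\lambda'$ has support $K$. Complementarity gives $h_K(x,z)=b_K$, and
Lemma~\ref{lem:rank} gives $(x,z)\in Z_K\subset\Sigma$.

Thus $w$ vanishes at $(x,y)$ and at $(x,z)$, and the values of $u$ at these points differ by at
most $\eta\varepsilon$. Put $d:=\Pi_N(y-z)$. Lemma~\ref{lem:chart}(a) yields
\[
 \norm{H(y-z-d)}\le C_3\eta\varepsilon+o(\varepsilon),
\]
where $o(\varepsilon)$ refers to $(x,y,\lambda)\to(\bar x,\bar y,\bar\lambda)$ for fixed $\eta$.
Since $Hd\in T_K^\perp$, there is $\nu\in\R^p$ which vanishes outside of $B$ and satisfies
$Hd+\sum_i\nu_ia_i=0$ and $\norm\nu\le C_4\varepsilon$. For $\lambda^+:=\lambda'+\nu$, we find
\[
 \nabla_yL(x,y,\lambda^+)=H(y-z)+\sum_{i\in B}\nu_ia_i+o(\varepsilon)=H(y-z-d)+o(\varepsilon).
\]
It remains to choose $\eta$ with $C_3\eta\le1/4$, then $\beta:=\rho\eta+C_4$, and finally a
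sufficiently small neighborhood of $(\bar x,\bar y,\bar\lambda)$.
\end{proof}

\begin{proof}[Proof of (B)$\Rightarrow$(A) for analytic data]
Part (i) of Definition~\ref{def:RCPLD2} is Lemma~\ref{lem:psd}. Let $K$ be
$\bar\lambda$-critical, and take $\mu_i>0$, $i\in K\setminus K_{\bar\lambda}$, from
\eqref{eq:stiemke}. Since $N_{\bar\lambda}^\perp=HT_{K_{\bar\lambda}}+T_{K_{\bar\lambda}}^\perp$,
there are $d\in T_{K_{\bar\lambda}}$ and numbers $\mu_i$, $i\in K_{\bar\lambda}$, with
\[
 Hd+\sum_{i\in K}\mu_ia_i=0.
\]
Put $\mu_i:=0$ for $i\notin K$. We have $\Pi_WHd=0$. So Lemma~\ref{lem:chart}(a) yields points
$y_t=\bar y+td+o(t)$ with $(\bar x,y_t)\in\Sigma$. For $\lambda^t:=\bar\lambda+t\mu$, some $c>0$,
and all small $t>0$, we obtain
\[
 \nabla_yL(\bar x,y_t,\lambda^t)=o(t),\qquad\lambda_i^t\ge ct\quad\forall i\in K\cap I.
\]

Fix a small $t>0$, and let $(x,y)\in\Sigma$ be so close to $(\bar x,y_t)$ that
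$\varepsilon_0:=\norm{\nabla_yL(x,y,\lambda^t)}$ satisfies $3\beta\varepsilon_0<ct$. We apply
Lemma~\ref{lem:halve} repeatedly at this point, starting from $\lambda^t$. The multiplier moves by
at most $2\beta\varepsilon_0$ in total. Hence it stays close to $\bar\lambda$, its components in
$K\cap I$ stay at least $ct-2\beta\varepsilon_0>\beta\varepsilon_0$, and the lemma remains
applicable. The iterates converge to a vector $\lambda$ with support $K$ and
$\nabla_yL(x,y,\lambda)=0$. By Lemma~\ref{lem:rank}, $(x,y)\in Z_K$.

Thus, every neighborhood of $(\bar x,\bar y)$ in $\Sigma$ has a nonempty relatively open subset on
which all minors of order $r_K+1$ of $(\nabla_yh_i)_{i\in\{0\}\cup K}$ vanish. These minors and the
manifold $\Sigma$ are analytic. By the identity theorem, the minors vanish on a connected
neighborhood of $(\bar x,\bar y)$ in $\Sigma$. This is part (ii) of Definition~\ref{def:RCPLD2},
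and the proof of Theorem~\ref{thm:main} is complete.
\end{proof}

The next example shows that no condition on finitely many derivatives at the reference point is
equivalent to (B). It also shows that analyticity is needed for the converse.

\begin{example}\label{ex:flat}
Let $\theta$ be a $C^\infty$ function with $\theta(0)=\theta'(0)=0$, and consider
\[
 \min_y\{y_1^2+\theta(y_1)y_2\,|\,-y_1\le b\}
\]
at $\bar y=0$. We have $E=\{0\}$ and $N_0=\{0\}\times\R$, and both $\varnothing$ and $\{1\}$ are
critical. Near the origin, $Z_\varnothing=\{y_1=0\}$ has the required codimension $1$. The set
$Z_{\{1\}}=\{\theta(y_1)=0\}$ is required to have codimension $0$. So RCPLD$_2$ holds if and only
if $\theta$ vanishes near $0$. In particular, (B) holds for $\theta=0$ and fails for
$\theta(t)=t^k$, however large $k\ge2$ is.

Now let $\theta(t)=\exp(1/t)$ for $t<0$ and $\theta(t)=0$ for $t\ge0$. Then RCPLD$_2$ fails.
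However, for a small ball $V$ and small $|b|$, we have $S_V(b)=\{y\in V\,|\,y_1=\max\{0,-b\}\}$,
and \eqref{eq:QG} holds near the origin with $\kappa=2$. Hence (B) is satisfied.
\end{example}

\section{Applications}\label{sec:appl}

\subsection{Parametric optimization}

We first verify that RCPLD$_2$ covers the three situations from the introduction, as well as
constrained nonlinear least squares problems. We say that the constraints have \emph{constant rank}
if, for each index set $K$, the family $(\nabla_yh_i)_{i\in K}$ has constant rank near
$(\bar x,\bar y)$. As in \cite{MM20}, RCPLD$_S$ means that RCPLD holds when $h_0$ is counted as a
further active inequality constraint.

\begin{proposition}\label{prop:classes}
Under Assumption~\ref{ass}, each of the following conditions implies RCPLD$_2$.
\begin{enumerate}
\item[(a)] RCPLD$_S$ holds at $(\bar x,\bar y)$.
\item[(b)] The constraints have constant rank, and $H_\lambda$ is positive definite on
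 $T_{K_\lambda}$ for each $\lambda\in E$.
\item[(c)] The gradients $\nabla_yh_1,\ldots,\nabla_yh_p$ are constant, and
 $f(x,y)=g(x,Gy)+c^\top y$ for a matrix $G$, a vector $c$, and a $C^2$ function $g$ whose Hessian
 w.r.t.\ the second argument is positive definite at $(\bar x,G\bar y)$.
\item[(d)] We have $f=\frac12\norm\Phi^2$ for a $C^2$ map $\Phi$ with $\Phi(\bar x,\bar y)=0$. The
 constraints have constant rank, and $D_y(h_K,\Phi)$ has constant rank near $(\bar x,\bar y)$ for
 each index set $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\lambda\in E$. By RCPLD$_S$, $\nabla_yf$ lies in the span of
$(\nabla_yh_i)_{i\in K_\lambda}$ near $(\bar x,\bar y)$. So $L(\bar x,\cdot,\lambda)$ is locally
constant on the manifold $\{y\,|\,h_{K_\lambda}(\bar x,y)=0\}$. Hence the form $H_\lambda$ vanishes
on $T_{K_\lambda}$, and $N_\lambda=T_{K_\lambda}$. Let $K$ be $\lambda$-critical. By
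\eqref{eq:stiemke}, there is a linear dependence of $(a_i)_{i\in K}$ with positive coefficients on
$K\setminus K_\lambda$. Adding a large multiple of $a_0+\sum_i\lambda_ia_i=0$ makes all
coefficients on $\{0\}\cup(K\cap I)$ positive. Consequently, the space of all linear dependences of
$(a_i)_{i\in\{0\}\cup K}$ is spanned by the positive-linear dependences of minimal support. By
RCPLD$_S$, each of these persists nearby, with continuously varying coefficients. So the rank
cannot increase, cf.\ \cite{AHSS12b}, and $Z_K$ is a neighborhood of $(\bar x,\bar y)$.

(b) In Lemma~\ref{lem:chart}, we have $W=T_K$. Near the reference point, $\Pi_W$ is injective on
the range of $P$. Hence $P\nabla_yf=0$ on $\Sigma$, and the constant rank assumption gives
$Z_K=\Sigma$.

(c) The matrix $H_\lambda$ is positive semidefinite with kernel $\ker G$, and $P=\Pi_{T_K}$ is
constant. For $d\in N=T_K\cap\ker G$, we have $\nabla_yf(x,y)^\top d=c^\top d=a_0^\top d=0$. Again,
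$P\nabla_yf=0$ on $\Sigma$, and $Z_K=\Sigma$.

(d) Here $E=\{0\}$ and $H_0=D_y\Phi^\top D_y\Phi$, evaluated at $(\bar x,\bar y)$. Given $K$,
extend $u=h_B$ by a vector $u'$ of components of $\Phi$ such that the associated gradients form a
basis of the row space of $D_y(h_K,\Phi)$. The number of these components is the rank of $H_0$ on
$T_K$. By the rank theorem, $f=\tilde f(x,u,u')$ for a $C^2$ function $\tilde f$, and locally
$Z_K=\{\nabla_{u'}\tilde f=0\}$. We have $\tilde f\ge\frac12\norm{u'}^2$, and both sides vanish at
the reference point. So $\nabla^2_{u'u'}\tilde f$ is positive definite there, and $Z_K$ is a
manifold of the required codimension.
\end{proof}

Class (c) is known from the error bound theory in \cite{LT93}. It contains linear and convex
quadratic programs with perturbed right-hand side. In (d), the equation $\Phi(x,y)=0$ need not
have a feasible solution for perturbed parameters. The following nonconvex example has
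non-isolated solutions and violates strict complementarity.

\begin{example}\label{ex:sphere}
Consider
\[
 \min_y\{(\norm y^2-x)^2\,|\,1-y_1^2-y_2^2\le b_1,\ 1-y_3\le b_2,\ -y_2\le b_3\}
\]
at $\bar x=2$ and $\bar y=(1,0,1)$. The constraint gradients are linearly independent,
$E=\{0\}$, $H_0=8\bar y\bar y^\top$, and $N_0=\{d\,|\,d_1+d_3=0\}$. The critical sets are
$\varnothing$ and $\{1,2\}$. Locally, $Z_\varnothing=\{\norm y^2=x\}$ has codimension
$1=\rank H_0$. The form $H_0$ vanishes on $T_{\{1,2\}}$, and $Z_{\{1,2\}}$ is the whole space
because $y$ lies in the span of $\nabla_yh_1$ and $\nabla_yh_2$. So RCPLD$_2$ holds, whereas
RCPLD$_S$ and the second-order sufficient condition fail. For $b=0$, the solution set is a
two-dimensional part of a sphere if $x>2$ and a half circle if $x\le2$.
\end{example}

We now pass to global solutions and keep $b=0$ fixed. From here on, the data are $C^2$ on
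$\R^n\times\R^m$. We write $S(x):=S_{\R^m}(x,0)$, $\varphi(x):=\varphi_{\R^m}(x,0)$, and
$\mathcal D:=\{x\,|\,\Gamma(x,0)\ne\varnothing\}$. Inactive inequalities are allowed again, and
Assumption~\ref{ass} and RCPLD$_2$ refer to the active constraints. The program is called
\emph{convex} if the constraints and all functions $f(x,\cdot)$ are convex.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass} and RCPLD$_2$ hold at $(\bar x,\bar y)\in\gph S$. Assume that the program
is convex or that $S$ is inner semicontinuous at $(\bar x,\bar y)$ w.r.t.\ $\mathcal D$.
\begin{enumerate}
\item[(a)] The mapping $S$ has the Aubin property at $(\bar x,\bar y)$ w.r.t.\ $\mathcal D$.
\item[(b)] There is $\kappa>0$ such that, for $(x,y)\in\mathcal D\times\R^m$ near
 $(\bar x,\bar y)$,
 \begin{align*}
  \dist(y,S(x))&\le\kappa\,\varrho((x,0),y,\lambda)&&\text{for all }\lambda\in\R^p,\\
  \dist(y,S(x))&\le\kappa\sqrt{f(x,y)-\varphi(x)}&&\text{if }y\in\Gamma(x,0).
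 \end{align*}
\item[(c)] On $\mathcal D$ near $\bar x$, the function $\varphi$ is a continuous selection of
 finitely many $C^2$ functions.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a small ball $V$ from Theorem~\ref{thm:main}. For $x\in\mathcal D$ near $\bar x$, we have
$(x,0)\in\Omega$ and $S_V(x,0)=S(x)\cap V\ne\varnothing$. This is clear under inner
semicontinuity. In the convex case, Lemma~\ref{lem:Gamma} gives $(x,0)\in\Omega$. Then $S_V(x,0)$
is nonempty by the Aubin property, and its elements are local, hence global, minimizers.

Assertions (a) and (b) now follow from Theorem~\ref{thm:main}. An inactive inequality $i$ does not
affect the first estimate. Indeed, either $\varrho$ is bounded away from zero, or
$|\lambda_i|\le\varrho$ and $\lambda_i$ can be replaced by zero.

Continuity of $\varphi$ follows from (a). By \eqref{eq:onZ} and \eqref{eq:normal}, we have
$\varphi(x)=g_0(x,0)$ for one of finitely many charts. The coefficients $\partial_{u_j}g_0$ in
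\eqref{eq:normal} solve a linear system with $C^1$ data and full column rank, so they are $C^1$.
The chain rule gives $\nabla_xg_0=\nabla_xf-\sum_{j\in B}\partial_{u_j}g_0\,\nabla_xh_j$ on
$\Sigma$. Hence $g_0$ is $C^2$.
\end{proof}

\subsection{Bilevel optimization}

Let $F\colon\R^n\times\R^m\to\R$ be locally Lipschitz continuous, and let $X\subset\mathcal D$ be
nonempty. The optimistic and the pessimistic bilevel problem consist in minimizing
\[
 \varphi_o(x):=\inf\{F(x,y)\,|\,y\in S(x)\}\qquad\text{and}\qquad
 \varphi_p(x):=\sup\{F(x,y)\,|\,y\in S(x)\}
\]
over $X$, respectively. For $C^2$ data, the next result replaces RCPLD$_S$ in
\cite[Theorem~4.16]{MM20} by the weaker condition RCPLD$_2$.

\begin{theorem}\label{thm:pess}
Let the lower level program be convex, let $X$ be compact, and let $\bigcup_{x\in X}\Gamma(x,0)$ be
bounded. Let Assumption~\ref{ass} and RCPLD$_2$ hold at each point of $\gph S\cap(X\times\R^m)$.
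Then $S$ is Lipschitz continuous on $X$ in the Hausdorff metric. Consequently, $\varphi_o$ and
$\varphi_p$ are Lipschitz continuous on $X$, and both bilevel problems have global solutions.
\end{theorem}
\begin{proof}
The sets $S(x)$, $x\in X$, are nonempty and uniformly bounded. By Theorem~\ref{thm:global},
$\varphi$ is continuous on $X$, so $\gph S\cap(X\times\R^m)$ is compact. Suppose that there are
$x^k,\hat x^k\in X$ and $y^k\in S(x^k)$ with $\dist(y^k,S(\hat x^k))>k\norm{x^k-\hat x^k}$. Then
$x^k-\hat x^k\to0$, and the Aubin property fails at an accumulation point of $(x^k,y^k)$. This
contradicts Theorem~\ref{thm:global}. The remaining assertions follow because $F$ is Lipschitz
continuous on bounded sets.
\end{proof}

Finally, we consider the standard optimistic problem
\begin{equation}\label{eq:BPP}\tag{BPP}
 \min_{x,y}\{F(x,y)\,|\,x\in X,\ y\in S(x)\}.
\end{equation}

\begin{theorem}\label{thm:penalty}
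Let $(\bar x,\bar y)$ be a local minimizer of \eqref{eq:BPP} at which the assumptions of
Theorem~\ref{thm:global} hold. Then, for all sufficiently large $\kappa>0$, the point
$(\bar x,\bar y)$ is a local minimizer of
\[
 \min_{x,y}\bigl\{F(x,y)+\kappa\sqrt{f(x,y)-\varphi(x)}\,\bigm|\,x\in X,\ y\in\Gamma(x,0)\bigr\},
\]
and, for every lower level multiplier $\bar\lambda$ at $(\bar x,\bar y)$, the point
$(\bar x,\bar y,\bar\lambda)$ is a local minimizer of
\[
 \min_{x,y,\lambda}\{F(x,y)+\kappa\,\varrho((x,0),y,\lambda)\,|\,x\in X\}.
\]
\end{theorem}
\begin{proof}
Let $(x,y)\in X\times\R^m$ be close to $(\bar x,\bar y)$. By the Aubin property, a point
$z\in S(x)$ nearest to $y$ is close to $\bar y$. Hence
$F(\bar x,\bar y)\le F(x,z)\le F(x,y)+C\dist(y,S(x))$. Now apply Theorem~\ref{thm:global}(b).
\end{proof}

The square root cannot be omitted. At the second local minimizer in \cite[Example~4.20]{MM20}, the
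penalty term $f-\varphi$ is not exact, although Proposition~\ref{prop:classes}(b) applies there.

\section{Conclusions}\label{sec:concl}

For $C^2$ programs whose constraints satisfy RCPLD with independent equality constraint gradients,
RCPLD$_2$ implies the Aubin property of the local solution mapping, uniform quadratic growth, and
a uniform error bound in terms of the KKT residual. These properties hold relative to the locally
feasible parameters, and minimizers need not be isolated. For analytic data with freely varying
right-hand sides, the condition is also necessary. The strong second-order sufficient condition
under constant rank, the convex quadratic case, and RCPLD$_S$ are all instances of it.

The necessity result does not extend to $C^\infty$ data, and we do not claim it for a fixed
right-hand side. A characterization of the Aubin property without quadratic growth would have to
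cover problems such as $\min_y(y-x)^4$ and is not addressed here.

\end{document}
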